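# The Bit Complexity of Skylines on Vertically Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A table with $n$ rows and a fixed number $d$ of attributes is split by columns among two or more sites. A coordinator wants the IDs of the skyline rows, of which there are at most $k$, where $4\le k\le n$. We ask how many bits this takes when rounds and local computation are unrestricted.

Deterministic algorithms need $\Theta(n\log k)$ bits however the columns are split. For randomized algorithms the split matters. Two attributes cost $\Theta(n\log\log k)$ bits. If $d\ge3$ and one site holds all attributes but one, the cost is $\Theta(n\log\log k+k\log k)$. Every other split with $d\ge4$ costs $\Theta(n\log k)$. For the one remaining split, three sites with one attribute each, our bounds match when $k=\Theta(n)$, and any $o(n\log k)$ algorithm would give a sublinear protocol for three-party number-on-forehead disjointness. In particular, with no bound on the output size, the randomized cost is $\Theta(n\log\log n)$ for two attributes and $\Theta(n\log n)$ for every split of three or more.

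## 1 Introduction

The skyline of a table consists of the rows that no other row matches or beats in every column. It is the set of maximal vectors of computational geometry [KLP75], and a standard database operator [BKS01].

Suppose that one provider knows the price of every hotel and another knows its rating. The skyline depends only on the two rankings, so the providers can settle the query by sending them, in $O(n\log n)$ bits. *Is it necessary to send that much?* We show that $O(\log\log n)$ bits per hotel suffice and are needed. If the first provider also stores the distance to the airport, sending the rankings becomes optimal.

**The Coordinator Model and Previous Work.** There are $s\ge2$ sites, each connected to a coordinator that has no input. In one round the coordinator writes to the sites and they reply. We count bits in the worst case. Randomized algorithms use public coins and must succeed with probability $2/3$.

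Skylines on vertically partitioned data have mostly been studied through sorted and random accesses to the columns [BGZ04, LYLC06], including when a site holds several columns [TBPY13]. Zhang and Zhang [ZZ16] proved that two attributes require $\Omega(n)$ bits. They concluded that nearly all the data must be sent in the worst case, and turned to heuristics. We know of no later improvement of either $\Omega(n)$ or $O(n\log n)$.

The closest work in communication complexity concerns comparing two $\ell$-bit numbers, which takes $\Theta(\log\ell)$ bits [Nis93, Vio15]. The lower bound also holds for information cost [BW12], and extends to the majority of many comparisons [Wat16]. These bounds do not transfer directly to skylines. Points that rise above a staircase can dominate one another, so our hard instances allow only a few comparisons to fail. See [GJPW15] for information cost under such one-sided distributions.

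**The Skyline Problem.** The input is a set $S$ of $n$ distinct points of $\mathbb R^d$ with IDs $1,\dots,n$. A point $u$ *dominates* $v\ne u$ if $u\ge v$ in every coordinate, and $sk(S)$ is the set of undominated points. In the *partition* $(d_1,\dots,d_s)$, site $i$ holds $d_i\ge1$ of the $d=\sum_i d_i$ coordinates of every point.

All parties know a bound $k\ge|sk(S)|$ with $4\le k\le n$, and $d$ is a constant. The coordinator must output the IDs of $sk(S)$. Fetching their $w$-bit coordinates afterwards takes $O(n+kw)$ more bits. Our algorithms allow ties in any coordinate, and our lower bounds hold without ties.

**Our Contribution.**

1. We determine the randomized complexity of every partition except $(1,1,1)$.

   | Partition | Bits | Theorems |
   |---|---|---|
   | $(1,1)$ | $\Theta(n\log\log k)$ | 1, 6 |
   | $(d-1,1)$ with $d\ge3$ | $\Theta(n\log\log k+k\log k)$ | 3, 6, 7 |
   | all others with $d\ge4$ | $\Theta(n\log k)$ | 4, 5 |
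   | $(1,1,1)$ | $\Omega(n\log\log k+k\log k)$ and $O(n\log k)$ | 4, 6, 7 |

   The last row is tight for $k=\Theta(n)$. We do not close it in general, but Theorem 5 relates it to number-on-forehead disjointness.

2. The deterministic complexity of every partition is $\Theta(n\log k)$ (Theorems 4 and 5).

3. For the partition $(1,1)$ and every fixed $r$, a randomized algorithm with $r+4$ rounds uses $O(n\log^{1/r}n\log\log n)$ bits (Theorem 2). Six rounds therefore already beat sending the rankings.

**Preliminaries.** We write $[n]=\{1,\dots,n\}$. Logarithms are binary, and in costs and algorithm parameters they are taken to be at least $1$. When there are two sites we call them Alice and Bob, and the coordinator relays their messages.

**Fact 1** ([HR24, Theorem 3.1], building on [FRPU94, Nis93]). *A deterministic two-party protocol that makes at most $T$ calls to an equality oracle, with any set of outputs, can be simulated with error $\delta$ using $O(T+\log(1/\delta))$ bits and public coins.*

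An equality call can transmit a bit, so we define the *cost* of an oracle algorithm as its number of bits plus calls. An always correct algorithm of expected cost $T\ge n$ gives a randomized algorithm with $O(T)$ bits. We stop it at cost $10T$, apply Fact 1 for each outcome of its coins, and send the answer to the coordinator in $n$ bits.

We use two subroutines.

- *Comparison.* Two integers in $[M]$ can be compared at cost $O(\log\log M)$, by binary search for their longest common prefix.
- *Reconciliation.* Suppose Alice and Bob hold subsets of a known $m$-element set that differ in $e$ elements. They can learn both subsets at cost $O(1+e\log(4m/e))$, by recursively halving each part of the ground set on which they disagree. Indeed, there are at most $\min\{2^j,e\}$ such parts at depth $j$. *Announcing* a set of size $e$ is a special case.

The function $e\log(4m/e)$, taken as $0$ at $e=0$, increases with $e$ on $[0,m]$.

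## 2 Algorithms

### 2.1 Two Attributes

Alice holds $x$ and Bob holds $y$. We follow the recursion of Kirkpatrick and Seidel [KS85]. Announcing all its median splits would take $n\log k$ bits. Instead Bob guesses each split from his own order, and his mistakes are charged to points that can be deleted.

> **Algorithm 1.** $\mathrm{Sky}(P)$, where both sites know the ID set $P$, and $m=|P|$
>
> 1. If $m\le1$, return $P$.
> 2. Alice lets $L$ be the $\lfloor m/2\rfloor$ points of smallest $x$, breaking ties by ID, and lets $R=P\setminus L$.
> 3. If some $x$-value occurs in both $L$ and $R$, she announces the points with that value. Bob names the highest, and the others are deleted from $P$, $L$ and $R$.
> 4. Alice sends $|L|$. Bob lets $T$ be the $|L|$ points of largest $y$ in $P$. They reconcile $L$ and $T$.
> 5. Bob announces the points of $L$ that are no higher than some point of $R$. These are deleted.
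> 6. Return $\mathrm{Sky}(L)\cup\mathrm{Sky}(R)$.

**Correctness.** Only dominated points are deleted. After Step 5, every point of $L$ lies strictly to the left of and strictly above every point of $R$. Hence $sk(P)=sk(L)\cup sk(R)$. In particular, every nonempty call contains a point of $sk(S)$.

**Communication cost.** Consider a call of size $m$ that deletes $g$ points. In Step 4 we have $|L\setminus T|=|T\cap R|$, and each point of $T\cap R$ is at least as high as each point of $L\setminus T$. So Step 5 deletes all of $L\setminus T$. The two announced sets and $L\triangle T$ thus have size at most $2g$ each, and the call costs $O(\log m+g\log(4m/g))$.

At depth $j\le\lceil\log n\rceil$ there are at most $\min\{2^j,k\}$ nonempty calls, each of size at most $\lceil n/2^j\rceil$. The terms $\log m$ therefore sum to $O(n)$, and the sizes sum to some $M$ with $n\le M=O(n\log k)$. Let $G\le n$ be the total number of deletions. By concavity and then monotonicity,
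$$\sum_{\text{calls}} g\log\frac{4m}{g}\le G\log\frac{4M}{G}\le n\log\frac{4M}{n}=O(n\log\log k).$$

**Theorem 1.** *For the partition $(1,1)$ there is a randomized algorithm that uses $O(n\log\log k)$ bits.*

### 2.2 A Communication-Round Tradeoff

Algorithm 1 uses many rounds, but a constant number already gives a saving.

**Theorem 2.** *For the partition $(1,1)$ and every fixed integer $r\ge1$, there is a randomized algorithm that uses $r+4$ rounds and $O(n\log^{1/r}n\log\log n)$ bits.*

A *fingerprint* of an integer vector is its image under a public random linear form modulo a prime with $O(n)$ bits. For a large enough prime, it is injective with probability $1-o(1)$ on any given family of $2^{O(n)}$ vectors with entries in $[-n,n]$.

**Round 1.** The sites publicly sample each ID with probability $\rho=1/\log n$, and send their orders on the sample, including ties. Let $q_1,\dots,q_h$ be the skyline of the sample, by increasing $x$. For each unsampled point $p$, Alice and Bob respectively know
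$$a_p=|\{j:x_{q_j}<x_p\}|,\qquad b_p=|\{j:y_{q_j}\ge y_p\}|.$$
The set $V=\{p:b_p\le a_p\}$ consists of the unsampled points that no sampled point dominates. It has two useful properties.

First, each $p\in V$ dominates at least $a_p-b_p$ of the points $q_j$. A point with $w$ dominators is some $q_j$ with probability $\rho(1-\rho)^w$, and $w\rho(1-\rho)^w\le1$. By Markov's inequality, $\sum_{p\in V}(a_p-b_p)\le10n$ with probability at least $0.9$.

Second, $V_a=\{p\in V:a_p=a\}$ lies in the quadrant $\{x>x_{q_a},\,y>y_{q_{a+1}}\}$, where undefined bounds are $-\infty$. This quadrant contains no sampled point. A union bound over the at most $(n+1)^2$ possible quadrants shows that all $|V_a|\le3\log^2n$ with probability $1-o(1)$.

**Rounds $2$ to $r+2$.** For all $p$ in parallel, the sites search for the longest common prefix of $a_p$ and $b_p$. They use $r$ rounds of $O(\log^{1/r}n)$-ary search with hashes of $O(\log\log n)$ bits. Equal prefixes always have equal hashes. So the search fails only if the two prefixes it returns differ, which has probability at most $1/\log^2n$.

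In round $r+2$, each site sends the bit following each prefix and a fingerprint of its vector of prefixes. With probability $1-o(1)$ the two vectors differ in at most $n/\log n$ entries, which leaves $2^{O(n)}$ possible differences. The coordinator recovers the difference, hence the sign of every $a_p-b_p$, and hence $V$.

**Rounds $r+3$ and $r+4$.** Alice sends a fingerprint of $(a_p)_{p\in V}$. She also sends her order on each $V_a\cup\{q_{a+1}\}$, which takes $O(n\log\log n)$ bits in total. The first property leaves $2^{O(n)}$ possibilities for $(a_p-b_p)_{p\in V}$, so Bob recovers every $a_p$ with $p\in V$. He now knows both orders on $V\cup\{q_1,\dots,q_h\}\supseteq sk(S)$, and he sends the skyline. Aborting when the bit budget is exceeded completes the proof. ∎

### 2.3 One Site Holds All Attributes but One

Now Bob holds one attribute $z$ and Alice holds the rest. Let $V$ be a set of $N$ IDs known to both.

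To *publish* $Q\subseteq V$, a site names $Q$ and Bob sends its $z$-order, including ties. This costs $O(N+|Q|\log N)$. Afterwards the sites can *test* a given point $p$ against a point $q\in Q$ that Alice chooses privately. Bob encodes the position of $z_p$ among the values of $Q$ as one of at most $2|Q|+1$ numbers, and Alice knows the code of $z_q$. They can therefore compare $z_p$ with $z_q$ at cost $O(\log\log|Q|)$.

**Lemma 1.** *Suppose Alice holds nonempty sets $S_1,\dots,S_m\subseteq V$, where $m\le N$. At expected cost $O(N\log\log m+m\log N)$, and without error, she can learn all the points of largest $z$ in each set.*

This is the set-maxima problem, and the use of sampled thresholds below comes from [GKKS93]. The additional difficulty is that Alice cannot afford to name the pairs she wants compared.

*Proof.* Until the last paragraph, Bob breaks ties by ID. Suppose Alice has guesses $g_j\in S_j$, and let
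$$D=\sum_j|\{p\in S_j:z_p>z_{g_j}\}|.$$
The sites publish the guesses, and test each point against the lowest guess among the sets containing it, if there are any. At most $D$ points exceed that guess. These points and the guesses include the maximum of every $S_j$, so publishing them together reveals the maxima. The cost is $O(N\log\log m+(m+D)\log N)$. It remains to find guesses with $\mathbb E D=O(N/\log N)$.

*Case $m\le N/\log^2N$.* Publish a random sample of rate $1/\log N$. Let $g_j$ be the highest sampled point of $S_j$, or any point of $S_j$ if none was sampled. Then $\mathbb ED\le m\log N\le N/\log N$.

*Case $m>N/\log^2N$.* Here $\log\log N=O(\log\log m)$. Publish a sample of rate $m/N$. Let $\theta_j$ be the largest sampled value in $S_j$, or $-\infty$ if there is none, and let $S_j'=\{p\in S_j:z_p\ge\theta_j\}$. The size of $S'_j$ is stochastically dominated by a geometric variable of mean $N/m$. Thus
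$$\mathbb E\sum_j|S_j'|\le N,\qquad \mathbb E\sum_j|S'_j|^2\le 2N^2/m.$$
Test each point against the thresholds of its sets in increasing order, stopping at the first one that exceeds it. After at most $2N$ tests in expectation, Alice knows all the sets $S_j'$.

Alice now runs a knockout tournament in each $S'_j$ without telling Bob who plays whom. For each $p$ she sends, in unary, the number of sets $S_j'$ that contain it. Bob creates that many copies of $p$, and Alice privately assigns them to the sets.

By Fact 1, two ranks in $[N]$ can be compared with error $\varepsilon=\log^{-3}N$ using $O(\log\log N)$ bits. Pad this protocol so that its two players alternate single bits for a fixed number of steps. A stage of the tournaments goes as follows.

- Alice pairs the surviving copies in each unfinished set, leaving at most one idle.
- She tells Bob, for each of these copies, whether it is a first player, a second player or idle.
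- Bob runs one player for each paired copy, all with the same fresh public coins. He sends their outgoing bits to Alice in a fixed order of the copies, and she returns each bit to the partner of its sender.
- Alice reports which copies continue.

Each match accounts for $O(\log\log N)$ bits, and $S_j'$ plays $|S_j'|-1$ matches. The expected cost is therefore $O(N\log\log N)$. Let $g_j$ be the winner in $S'_j$. Given the sample, it is wrong with probability at most $\varepsilon|S'_j|$, and it then contributes at most $|S_j'|$ to $D$. Hence $\mathbb ED\le2\varepsilon N^2/m\le2N/\log N$.

Finally, restore the ties. Publish the maxima with their true order, and test each $p$ against the lowest maximum among its sets. Since $z_p$ is at most that value, the outcome tells Alice exactly which maxima $p$ attains. ∎

The outer loop adapts the sampling method of Das Sarma et al. [DLNX09]. Put $\lambda=\log\log k$. Let $S(p)$ be the set of points of $V$ that are at least $p$ in all of Alice's attributes.

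> **Algorithm 2.** Start with $V=[n]$, and repeat while $N=|V|>0$:
>
> 1. Publicly draw $m=\min\{2k,\lceil N\lambda/\log n\rceil\}$ independent uniform points $p_1,\dots,p_m$ of $V$.
> 2. Apply Lemma 1 to the sets $S(p_j)$. Among the points of largest $z$ in $S(p_j)$, let $f(p_j)$ be the lexicographically largest in Alice's attributes.
> 3. Output and publish $F=\{f(p_1),\dots,f(p_m)\}$.
> 4. Test each $p\in V$ against the highest point of $F\cap S(p)$, if there is one. Remove $p$ from $V$ if it is no higher than that point.

**Correctness.** Step 4 removes exactly $F$ and the points it dominates. So every dominator of a point of $V$ is still in $V$. By its choice, $f(p)$ has no dominator in $V$, and is therefore a new skyline point. It also equals or dominates $p$.

**Communication cost.** An iteration has expected cost $O(N\lambda)$. Let $\phi$ be the fraction of $V$ that it removes. The probability that $f(p_j)$ differs from all earlier images is nonincreasing in $j$. For an additional draw $p_{m+1}$ this probability is at least $\mathbb E[1-\phi]$, because $f(p)\in F$ implies that $p$ is removed. Therefore
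$$\mathbb E\big[\phi+|F|/m\big]\ge1.$$

Consider the potential $N\lambda+k'\log n$, where $k'$ counts the skyline points not yet found. If $m=2k$, then $|F|\le k$ gives $\mathbb E\phi\ge1/2$. Otherwise $\log n\ge N\lambda/m$. In both cases the potential drops by at least $N\lambda/2$ in expectation. The total expected cost is thus $O(n\lambda+k\log n)$, and $k\log n\le k\log k+n$.

**Theorem 3.** *For the partition $(d-1,1)$ there is a randomized algorithm that uses $O(n\log\log k+k\log k)$ bits.*

### 2.4 Arbitrary Partitions

We use Chan's grouping idea [Cha96]. Divide the IDs into $\lceil n/k\rceil$ groups of size at most $k$. The sites send the order of each attribute within each group, in $O(dn\log k)$ bits.

The coordinator now knows the lexicographically largest remaining point of each group. It finds the largest of these candidates by asking, one attribute at a time, which of them attain the maximum. It outputs the winner $q$. The sites report the position of each coordinate of $q$ within each group, and the coordinator removes $q$ and all the points it dominates.

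As in Algorithm 2, the dominators of a remaining point also remain, so each winner is a new skyline point. There are at most $k$ iterations. Each takes $O(d(n/k)\log k)$ bits, which also covers the $\log n$ bits needed to name $q$.

**Theorem 4.** *For every partition there is a deterministic algorithm that uses $O(dn\log k)$ bits.*

## 3 Lower Bounds

Merging the sites into two sides gives a two-party protocol whose output is determined by its transcript and public coins. Duplicating an attribute does not change the skyline. Consequently:

- Lower bounds for $(1,1)$ hold for all partitions.
- Lower bounds for $(2,1)$ hold whenever $d\ge3$.
- Lower bounds for $(2,2)$ hold for all partitions with $d\ge4$ other than $(d-1,1)$.

Our instances consist of *probes* and *anchors* at integer positions, and anchors have larger IDs than probes. We add $\mathrm{ID}/(2n)$ to every coordinate of every point. This removes all ties and leaves at most one skyline point per position. An anchor then dominates a probe exactly when its position is coordinatewise at least the probe's. Points at incomparable positions remain incomparable.

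### 3.1 Three Reductions

**Fact 2** (see [BJKS04]). *Deciding whether two subsets of $[N]$, held by two parties, are disjoint takes $\Omega(N)$ bits with randomization.*

Each reduction below uses at most $k$ positions, so the bound on the skyline size holds. The skyline contains no probe exactly when every probe is dominated by an anchor.

**The Reduction for $(1,1)$.** Let $2\le K\le\sqrt k$. Place anchors at $(a,-a)$ for $0\le a<K$. Place $n-K$ probes at $(x_i,-y_i)$, where $0\le x_i,y_i<K$. An anchor dominates probe $i$ exactly when $x_i\le y_i$. The skyline thus decides whether $x\le y$ coordinatewise. The pairs $(x,x)$ form a fooling set of size $K^{n-K}$ for this problem, and we may take $K=\lfloor\sqrt k\rfloor$. For $K=2$ the problem is disjointness.

**The Reduction for $(2,2)$.** Let $\ell=\lfloor\log_4k\rfloor$, and identify subsets of $[\ell]$ with integers below $2^\ell$. The positions $(a,-a,b,-b)$ are pairwise incomparable. Place anchors at the $3^\ell\le 3n/4$ positions where $a$ and $b$ are disjoint. For each probe, Alice chooses $a$ and Bob chooses $b$. The skyline then decides disjointness on $(n-3^\ell)\ell$ elements.

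**The Reduction for $(1,1,1)$.** Let $k\ge8$, $\ell=\lfloor\log_8k\rfloor$ and $M=2^\ell$. For subsets $u,v,w$ of $[\ell]$, consider the position
$$(u-Mv,\;Mv-M^2w,\;M^2w-u).$$
These positions are distinct and have coordinate sum zero, so they are pairwise incomparable. Place anchors at the $7^\ell\le7n/8$ positions with $u\cap v\cap w=\emptyset$. Each coordinate of a probe depends on only two of its three sets. Hence three players who each see two of three input sets can simulate the sites, and decide whether the three sets have a common element. This is number-on-forehead disjointness on $(n-7^\ell)\ell$ elements.

**Theorem 5.**

*(a) Every partition requires $\Omega(n\log k)$ bits deterministically and $\Omega(n)$ bits with randomization.*

*(b) Every partition with $d\ge4$ other than $(d-1,1)$ requires $\Omega(n\log k)$ bits with randomization.*

*(c) For $k\ge8$, a $C$-bit randomized algorithm for $(1,1,1)$ gives a $C$-bit randomized protocol for three-party number-on-forehead disjointness on $\Theta(n\log k)$ elements.*

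The $\Omega(n)$ bound is essentially that of [ZZ16]. It lets us assume below that $k$ exceeds any fixed constant.

### 3.2 Finding a Few Bad Gadgets

The two remaining bounds share one argument. A *gadget* is a pair of inputs $(X,Y)$, held by Alice and Bob, that is either *good* or *bad*. Fix a distribution $\mu$ on good gadgets. Transcripts $\Pi$ include the public coins, and mutual information is taken with $(X,Y)\sim\mu$.

The first lemma uses the embedding of [BBCR10]. That solving many instances together forces a small error on each is an idea from [MWY13].

**Lemma 2.** *Suppose a $C$-bit protocol, given any $N$ gadgets of which exactly $t<N$ are bad, outputs the set of bad gadgets with probability at least $1/2$. Let $\nu$ be any distribution on bad gadgets. Then some protocol for one gadget accepts with probability at least $1/2$ under $\mu$ and at most $1/(t+1)$ under $\nu$, and satisfies*
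$$I(\Pi;X\mid Y)+I(\Pi;Y\mid X)\le \frac{2C}{N-t}.$$

*Proof.* Publicly choose a uniform $t$-element set $B\subset[N]$ and a uniform index $i\notin B$. Draw the gadgets in $B$ publicly and independently from $\nu$, and put the input at index $i$. The other gadgets are independent samples of $\mu$. For $j<i$, draw $X_j$ publicly and let Bob draw $Y_j$ privately given $X_j$. For $j>i$, draw $Y_j$ publicly and let Alice draw $X_j$ privately given $Y_j$. Run the protocol, and accept if it outputs $B$.

Acceptance under $\mu$ follows from the hypothesis. Under $\nu$, conditioned on all $N$ gadgets and on the output, $i$ is uniform among the $t+1$ bad indices. At most one of these choices leads to acceptance.

Now fix $B$, its gadgets and the coins of the original protocol. Let $M$ denote the messages, and let all indices range outside $B$. Since $Y_{<i}$ is independent of $X_i$ given $X_{<i}$ and $Y_{\ge i}$,
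$$I(M;X_i\mid X_{<i},Y_{\ge i})\le I\big(M;X_i\mid X_{<i},(Y_j)_j\big).$$
By the chain rule the right sides sum to at most $C$. Averaging gives $I(\Pi;X\mid Y)\le C/(N-t)$. The other term is symmetric. ∎

The second lemma is a relative-entropy form of the cut-and-paste argument of [BJKS04]. Call random variables $(U,V)$, jointly distributed with $(X,Y)\sim\mu$, a *split* if

- $X$ and $Y$ are independent given $U$, and also given $V$;
- $(U,X)$ determines $V$, and $(V,Y)$ determines $U$.

Given a split and a protocol, define two distributions on $(U,V,X',Y',\Pi)$.

- Under $\mathsf P$, draw $(U,V)$. Independently draw $X'$ from the law of $X$ given $U$, and $Y'$ from the law of $Y$ given $V$. Run the protocol on $(X',Y')$.
- Under $\mathsf Q$, draw $(U,V,\Pi)$ by running the protocol on $(X,Y)$. Independently draw $X'$ from the law of $X$ given $(U,\Pi)$, and $Y'$ from the law of $Y$ given $(V,\Pi)$.

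**Lemma 3.** *For every event $E$,*
$$I(\Pi;V\mid U)+I(\Pi;U\mid V)=D(\mathsf Q\|\mathsf P)\ge \mathsf Q(E)\log\frac1{\mathsf P(E)}-1 .$$

*Proof.* Fix a transcript $\pi$. Its probability on input $(x,y)$ factors as $A(x)B(y)$. Let $a_u$ and $a_v$ be the means of $A(X)$ given $U=u$ and given $V=v$, respectively. Define $b_u$ and $b_v$ likewise from $B(Y)$. Then $\Pr[\pi\mid u]=a_ub_u$ and $\Pr[\pi\mid v]=a_vb_v$.

Given $u$, conditioning on $v$ constrains only $X$. Given $v$, conditioning on $u$ constrains only $Y$. So given both, $X$ and $Y$ are independent, $X$ has its law given $v$, and $Y$ has its law given $u$. Hence $\Pr[\pi\mid u,v]=a_vb_u$. On the support of $\mathsf Q$, Bayes' rule gives
$$\frac{\mathsf Q}{\mathsf P}=\frac{a_vb_u\cdot\frac{A(x')}{a_u}\cdot\frac{B(y')}{b_v}}{A(x')B(y')}=\frac{\Pr[\pi\mid u,v]}{\Pr[\pi\mid u]}\cdot\frac{\Pr[\pi\mid u,v]}{\Pr[\pi\mid v]}.$$
Taking expected logarithms under $\mathsf Q$ proves the equality. The inequality is data processing applied to the indicator of $E$. ∎

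The law of $(X',Y')$ under $\mathsf P$ does not depend on the protocol. We always apply Lemma 2 with $\nu$ equal to this law conditioned on being bad. Then
$$\mathsf Q(\text{accept})\ge\frac12,\qquad \mathsf P\big(\text{accept and }(X',Y')\text{ is bad}\big)\le\frac1{t+1}.\tag{1}$$

### 3.3 Two Attributes

**The Reduction.** A gadget is a pair of $\ell$-bit integers, and it is good if $X\le Y$. Let $\ell$ be the largest integer for which $K=3\ell^22^\ell\le\sqrt k$, so that $\ell=\Theta(\log k)$. Put $N=n-K$ and $t=\ell$.

Use the $K$ anchors $(a,-a)$ of Section 3.1. Give each gadget $i$ an independent public uniform offset $\beta_i\in\{0,\dots,3\ell^2-1\}$, and place its probe at
$$\big(\beta_i2^\ell+X_i,\;-\beta_i2^\ell-Y_i\big).$$
Anchors dominate exactly the good probes, and probes with different offsets are incomparable. With probability at least $5/6$ the $t$ bad gadgets have distinct offsets, and then the probes on the skyline are exactly the bad ones. So a $C$-bit skyline algorithm meets the hypothesis of Lemma 2.

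**The Hard Distribution.** We use the good half of a standard distribution for comparisons (cf. [BW12, Vio15]). Choose $j\in[\ell]$ uniformly. The numbers $X$ and $Y$ share a uniform prefix of length $j-1$. Their $j$-th bits are $0$ and $1$, respectively, and their remaining bits are independent and uniform.

Take the split $U=Y$, $V=X$. Let $j_1$ be the first position where $X'$ and $Y$ differ, and $j_2$ the first where $X$ and $Y'$ differ. Define
$$E=\{\text{accept},\ j_1\ge j,\ j_2\ge j\}.$$

*The event is rare under $\mathsf P$.* If $j_1>j$ and $j_2>j$, then $X'$ begins with the first $j$ bits of $Y$, and $Y'$ begins with those of $X$. So $(X',Y')$ is bad.

Given $Y=y$, the index $j$ is uniform among the $|y|$ positions where $y$ has a one. Also $\Pr[Y=y]=2^{1-\ell}|y|/\ell$. Thus
$$\mathsf P(j_1=j)=\sum_{y\neq0}\frac{\Pr[Y=y]}{|y|}\le\frac2\ell,$$
and the same bound holds for $j_2$. With (1) we get $\mathsf P(E)\le5/\ell$.

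*The event has constant probability under $\mathsf Q$.* We have $\mathsf Q(j_1\ge j\mid X,Y,\Pi)=G(j)$, where $G$ is the tail function $G(z)=\Pr[j\ge z\mid Y,\Pi]$. A tail function evaluated at its own random variable is at most $1/8$ with probability at most $1/8$. The same applies to $j_2$.

So with probability at least $1/2-1/8-1/8$, the protocol accepts and both conditional probabilities exceed $1/8$. Since $X'$ and $Y'$ are drawn independently, $\mathsf Q(E)\ge1/256$.

Lemmas 2 and 3 now give $2C/(N-t)\ge\frac1{256}\log(\ell/5)-1$, where $N-t=\Omega(n)$.

**Theorem 6.** *For every partition, a randomized algorithm needs $\Omega(n\log\log k)$ bits, however many rounds it uses.*

### 3.4 Three Attributes

With two attributes of her own, Alice can privately decide which pairs of Bob's values are compared.

**The Reduction.** Let $c=\lfloor k^{1/3}/2\rfloor$, $h=2c^2$, $N=2c$ and $t=c$. In a gadget, Alice's input $X$ is a permutation $\sigma$ of $[h]$, and Bob's input $Y$ is a pair $x,y\in[c]^h$. The gadget is good if $x_i\le y_{\sigma(i)}$ for all $i$.

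For each gadget $g\in\{0,\dots,N-1\}$ and each $i\in[h]$, place
$$\text{a probe at }\big(gh+\sigma(i),\,-gh-\sigma(i),\,x_i\big)\quad\text{and an anchor at }\big(gh+i,\,-gh-i,\,y_i\big).$$
Alice knows the first two coordinates and Bob knows the third. This makes $8c^3\le k$ points. Put all remaining points at $(0,-n-1,0)$, where they are dominated.

Gadget points whose positions have different first coordinates are incomparable. So a probe is on the skyline exactly when $x_i>y_{\sigma(i)}$. The skyline identifies the bad gadgets, and Lemma 2 applies.

**The Hard Distribution.** Let $\sigma$ and $x$ be independent and uniform, and set $y_{\sigma(i)}=x_i$ for all $i$. Define
$$W_i=\big(\sigma_{<i},\ x_{\ge i},\ y\text{ restricted to }[h]\setminus\sigma([i-1])\big).$$
The variable $W_i$ is a function of $(\sigma,x_{\ge i})$. Given $W_i$, therefore, $x_{<i}$ is uniform and independent of $\sigma$, and it determines $Y$. Moreover, $(W_i,\sigma(i))$ determines $W_{i+1}$, and $(W_{i+1},x_i)$ determines $W_i$. For an independent uniform $i\in[c^2]$, it follows that $U=(i,W_i)$ and $V=(i,W_{i+1})$ form a split.

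*The split carries little information.* For each fixed $i$, the conditional independence of $\sigma$ and $Y$ gives
$$I(\Pi;W_{i+1}\mid W_i)=I(\Pi;\sigma(i)\mid W_i)\le I(\Pi;\sigma(i)\mid W_i,Y)=I(\Pi;\sigma(i)\mid\sigma_{<i},Y),$$
$$I(\Pi;W_i\mid W_{i+1})=I(\Pi;x_i\mid W_{i+1})\le I(\Pi;x_i\mid W_{i+1},\sigma)=I(\Pi;x_i\mid x_{>i},\sigma).$$
By the chain rule, the right sides sum over $i$ to at most $I(\Pi;X\mid Y)$ and $I(\Pi;Y\mid X)$, respectively. Lemma 2 yields
$$I(\Pi;V\mid U)+I(\Pi;U\mid V)\le 2C/c^3.\tag{2}$$

*Under $\mathsf P$ the gadget is almost always bad.* Write $X'=\sigma'$, $Y'=(x',y')$ and $a=x_i$. The permutation $\sigma'$ is uniform among those that agree with $\sigma$ below $i$ and satisfy $y_{\sigma'(j)}=x_j$ for all $j\ge i$. The vector $x'$ agrees with $x$ above $i$, and $y'$ agrees with $y$ outside $\sigma([i])$. Finally, $x'_i=y'_{\sigma(i)}=a'$ for a fresh uniform $a'\in[c]$.

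Suppose that $a'\ne a$ and $\sigma'(i)\ne\sigma(i)$. Then $\sigma'(i)\notin\sigma([i])$, and the index $j$ with $\sigma'(j)=\sigma(i)$ exceeds $i$. Hence
$$\big(x'_i,\,y'_{\sigma'(i)}\big)=(a',a),\qquad \big(x'_j,\,y'_{\sigma'(j)}\big)=(a,a').$$
One of these two pairs is in the wrong order, so the gadget is bad.

We have $\mathsf P(a'=a)=1/c$. Also $\sigma'(i)$ is uniform among $1+Z$ choices, where $Z=|\{j>i:x_j=a\}|$ is binomial with parameters $h-i$ and $1/c$. Therefore
$$\mathsf P\big(\sigma'(i)=\sigma(i)\mid i\big)=\mathbb E\frac1{1+Z}\le\frac c{h-i+1}\le\frac1c .$$

By (1), $\mathsf P(\text{accept})\le3/c$ and $\mathsf Q(\text{accept})\ge1/2$. Lemma 3 and (2) give $2C/c^3\ge\frac12\log(c/3)-1$, where $c^3=\Theta(k)$.

**Theorem 7.** *For every partition with $d\ge3$, a randomized algorithm needs $\Omega(k\log k)$ bits, however many rounds it uses.*

## 4 Conclusion

When the skyline may be large, sending the rankings is optimal for every vertical partition of a fixed number $d\ge3$ of attributes. With two attributes, randomization lowers the cost to $\Theta(\log\log n)$ bits per point. When the output size is taken into account, the partitions other than $(1,1,1)$ fall into three classes.

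Two questions remain. The first is the partition $(1,1,1)$ with $k=o(n)$. A linear randomized lower bound for three-party number-on-forehead disjointness would settle it at $\Theta(n\log k)$, but the best bound we know is the square root of the universe size [She14]. By Theorem 3, no argument that merges two of the sites can improve our lower bound. The second question is whether the tradeoff of Theorem 2 is optimal.
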